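\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A variance-free proof of the regret bound for\\ active risk controlling prediction sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certifying the risk of a machine learning model costs labels, so it matters how quickly each label turns into evidence. Xu, Karampatziakis and Mineiro (NeurIPS '24) built anytime-valid risk controlling prediction sets by betting on actively queried labels. Their main theorem bounds the growth lost against the optimal design by three terms: the regret of the bets, the absolute error of the labeling policy, and the squared error of the risk predictor. Their proof computes the variance of an inverse propensity estimator and solves for the optimal predictor. We give a short proof that does neither. It consists of one Taylor inequality, used twice: once to show that its own linear term vanishes, and once to conclude. The original theorem concerns a quadratic lower bound on the growth rate. The new argument also proves it, with no extra step, for the exact logarithmic growth rate.
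\end{abstract}

\tableofcontents

\section{Introduction}

A prediction set is most useful when its risk can be certified. \citet{bates} showed how to obtain such a certificate from a fixed labeled sample, and called the result a \emph{risk controlling prediction set (RCPS)}. \citet{xkm} moved the problem to a data stream in which labels are queried at random and the certificate has to hold at all times. Their method bets against each candidate calibration parameter being unsafe. A \emph{labeling policy} sets the probability of querying each label, and a \emph{predictor} fills in the risk of unlabeled points. Poor choices of these two ingredients leave the certificate valid, but they slow the growth of the bettor's wealth.

\paragraph{Example: label sets} Suppose a classifier maps an input $X$ to a set of labels $C(X,\beta)$ that grows with $\beta\in[0,1]$, and let $r(X,Y,\beta)$ indicate that the true label $Y$ is missing from the set. One wants the smallest $\beta$ whose miss rate is at most a target $\theta$. Here the predictor guesses from $X$ whether a miss will occur, and the policy can spend labels where that guess is unreliable.

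\medskip
In general, let $r(X,Y,\beta)\in[0,1]$ be any loss, let $\rho(\beta)\coloneqq\E[r(X,Y,\beta)]$, and fix $\theta\in[0,1]$.

\begin{assumption}\label{as:risk}
The risk $\rho$ is nonincreasing and right-continuous, with $\rho(1)=0$.
\end{assumption}

The target of calibration is then $\beta^*\coloneqq\min\{\beta\in[0,1]:\rho(\beta)\le\theta\}$. The main theorem of \citet{xkm}, which closes their Section~3, controls how fast evidence about a candidate $\beta$ accumulates. Informally, it says that
\[
\text{growth lost}\ \le\ \text{regret of the bets}+O(\text{policy error})+O(\text{squared predictor error}).
\]
Its proof (Sections 5.1 and 5.3 of the arXiv version) evaluates the growth rates being compared, in four stages.
\begin{itemize}[leftmargin=*]
\item \emph{Reduction to a variance.} A quadratic lower bound on the growth rate is written in terms of the mean and variance of the risk estimate.
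\item \emph{A variance formula.} That variance is computed by the law of total variance.
\item \emph{The optimal predictor.} The formula is minimized, which identifies the best predictor as a conditional mean.
\item \emph{Subtraction.} Two instances of the formula are compared, after the residual has been split into bias and conditional variance.
\end{itemize}

\textbf{Our contributions.} We show that all four stages can be dropped.
\begin{enumerate}[leftmargin=*]
\item \emph{A proof from one inequality.} The growth rate is an average of a smooth function, so an error in the policy costs at most first order. An error in the predictor costs second order as soon as the gradient vanishes at the optimal predictor. The only possible obstacle is the constraint that predictions lie in $[0,1]$. It is harmless, because a gradient step moves a prediction toward the true loss, which also lies in $[0,1]$. Section~\ref{sec:main-proof} gives the complete argument. It computes no variance and never finds the optimizer.

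\item \emph{The exact growth rate.} Nothing in this argument requires a quadratic objective. Theorem~\ref{thm:regret} therefore also covers the expected log-wealth, which \citet{xkm} replaced by the quadratic bound in order to make the analysis tractable.
\end{enumerate}
To keep the paper self-contained, Section~\ref{sec:betting} also proves their safety guarantee, including the case where $\rho$ jumps at $\beta^*$.

\textbf{Related work.} The method, the quadratic case of Theorem~\ref{thm:regret}, and the device of splitting off the regret of the bets are due to \citet{xkm}, whose proof is modeled on that of \citet{kato}. We know of no other published proof of their theorem. Its second stage can be shortened with the variance formula of \citet{zrnic}, but that route keeps the other three stages and remains tied to the quadratic objective. Our tools, a Taylor bound and a gradient step, are standard in smooth optimization \citep[Section~1.2]{nesterov}. What we add is the observation that the step is always feasible in this problem, and that this suffices for the theorem. Section~\ref{sec:related} covers other nearby work.

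\section{Risk control by betting on queried labels}\label{sec:betting}

We first recall the construction of \citet{xkm}. The pairs $(X_t,Y_t)$ are i.i.d.\ copies of $(X,Y)$, and $L_t\in\{0,1\}$ records whether $Y_t$ is queried. Let $\Fcal_t$ be generated by $(X_i,Y_i,L_i)_{i\le t}$. Each new pair $(X_t,Y_t)$ is independent of $\Fcal_{t-1}$. The following objects are predictable, meaning that they are determined by $\Fcal_{t-1}$:
\begin{itemize}[leftmargin=*]
\item a policy $q_t:\Xcal\to[q_t^{\min},1]$, where $q_t^{\min}>0$;
\item for each $\beta$, a predictor $\widehat r_t(\cdot,\beta):\Xcal\to[0,1]$;
\item for each $\beta$, a bet $\lambda_t=\lambda_t(\beta)\ge0$ with $\lambda_t(1/q_t^{\min}-\theta)\le1$.
\end{itemize}
All functions are measurable. Given $\Fcal_{t-1}$ and $(X_t,Y_t)$, the indicator $L_t$ is Bernoulli with mean $q_t(X_t)$. The risk estimate and the wealth are
\begin{align*}
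Z_t(\beta)&\coloneqq\widehat r_t(X_t,\beta)+\frac{L_t}{q_t(X_t)}\bigl(r(X_t,Y_t,\beta)-\widehat r_t(X_t,\beta)\bigr),\\
M_t(\beta)&\coloneqq\prod_{i=1}^t\bigl(1+\lambda_i(\theta-Z_i(\beta))\bigr).
\end{align*}
This is the betting process of \citet{wsr}, applied to the augmented inverse propensity estimate of \citet{robins}. Taking $\widehat r_t=0$ removes the predictor, and taking $q_t=1$ labels every point. For an error level $\alpha\in(0,1)$, the reported parameter is
\[
\widehat\beta_t\coloneqq\min\{\beta\in[0,1]:M_t(\beta')\ge1/\alpha\text{ for all }\beta'\in(\beta,1]\}.
\]
We will use the bound
\begin{equation}\label{eq:range}
a+\frac{u-a}{p}=\frac up-\Bigl(\frac1p-1\Bigr)a\le\frac1p
\qquad\text{for }a,u\in[0,1],\ p\in(0,1].
\end{equation}

\begin{fact}[\citealp{ville}]\label{fact:ville}
If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\pr(M_t\ge1/\alpha\text{ for some }t)\le\alpha$.
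\end{fact}

\begin{theorem}[\citealp{xkm}]\label{thm:safety}
Under Assumption~\ref{as:risk}, $\pr(\rho(\widehat\beta_t)\le\theta\text{ for all }t)\ge1-\alpha$.
\end{theorem}
\begin{proof}
By \eqref{eq:range}, $Z_t(\beta)\le1/q_t^{\min}$, so the wealth is nonnegative. Averaging first over $L_t$ gives $\E[Z_t(\beta)\mid\Fcal_{t-1}]=\rho(\beta)$. Hence $(M_t(\beta))$ is a supermartingale for every $\beta<\beta^*$.

There is nothing to prove if $\beta^*=0$. Otherwise, let $\beta_n$ increase strictly to $\beta^*$, and let $A_n$ be the event that $M_t(\beta_n)\ge1/\alpha$ for some $t$. If $\rho(\widehat\beta_t)>\theta$ for some $t$, then $\widehat\beta_t<\beta^*$, so $A_n$ occurs for all large $n$. By Fatou's lemma and Fact~\ref{fact:ville}, $\pr(\liminf_nA_n)\le\liminf_n\pr(A_n)\le\alpha$.
\end{proof}

\begin{remark}
This is the original argument with a routine limit added. \citet{xkm} apply Ville's inequality at $\beta^*$ itself, which requires $\rho(\beta^*)=\theta$. Assumption~\ref{as:risk} also allows $\rho(\beta^*)<\theta$.
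\end{remark}

\section{Regret against optimal labeling policies}\label{sec:regret}

Fix $\beta$, drop it from the notation, and write $R\coloneqq r(X,Y,\beta)$. Fix also a floor $\varepsilon\in(0,1]$ and the corresponding range of bets
\[
\Lambda\coloneqq\bigl[0,(2/\varepsilon-2\theta)^{-1}\bigr],
\]
where $\theta\varepsilon<1$ so that the endpoint is defined. From now on a \emph{policy} is a function $q:\Xcal\to[\varepsilon,1]$, and a \emph{predictor} is a function $h:\Xcal\to[0,1]$. With $L\mid X,Y\sim\mathrm{Bern}(q(X))$, the \emph{growth rate} is
\[
\GG(q,h,\lambda)\coloneqq\E\left[\psi\left(\lambda\Bigl(\theta-h(X)-\frac{L}{q(X)}\bigl(R-h(X)\bigr)\Bigr)\right)\right].
\]
We treat two choices of $\psi$ together:
\[
\psi(w)=w-w^2\quad\text{(quadratic case)},\qquad
\psi(w)=\log(1+w)\quad\text{(exact case)}.
\]
The quadratic case is the objective $\E[\widehat G^\beta]$ of \citet{xkm}. The exact case is their $\E[G^\beta]$, the criterion of \citet{kelly}. For $\lambda\in\Lambda$, \eqref{eq:range} shows that $\psi$ is evaluated only on $[-1/2,\infty)$, where both choices are smooth and concave.

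\begin{definition}
The \emph{regret} of the bets $(\lambda_t)$ along policies $(q_t)$ and predictors $(\widehat r_t)$ is
\[
\Reg_t\coloneqq\max_{\lambda\in\Lambda}\sum_{i=1}^t\bigl(\GG(q_i,\widehat r_i,\lambda)-\GG(q_i,\widehat r_i,\lambda_i)\bigr).
\]
\end{definition}

The benchmark is a triple $(q^*,r^*,\lambda^*)$ that maximizes $\GG$ under a label budget $\E[q(X)]\le B$. We need only the following properties of it.

\begin{assumption}\label{as:opt}
The policy $q^*$ takes values in $[\varepsilon,1]$, the bet $\lambda^*$ lies in $\Lambda$, and $r^*$ maximizes $h\mapsto\GG(q^*,h,\lambda^*)$ over all predictors.
\end{assumption}

The first condition is the floor assumption of \citet{xkm}. The second is implicit in their proof and cannot be omitted (Remark~\ref{rem:bet}). The third holds for every optimal triple, since neither the budget nor the range of bets involves the predictor. Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms under the law of $X$.

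\begin{theorem}\label{thm:regret}
Suppose Assumption~\ref{as:opt} holds, in either the quadratic or the exact case. There is a constant $K$, depending only on $\theta$ and $\varepsilon$, with the following property. For all predictable policies $q_i\ge\varepsilon$, predictors $\widehat r_i$ and bets $\lambda_i$ with finite growth rates, and for every $t$,
\begin{equation}\label{eq:main}
\sum_{i=1}^t\bigl(\GG(q^*,r^*,\lambda^*)-\GG(q_i,\widehat r_i,\lambda_i)\bigr)
\le\Reg_t+K\sum_{i=1}^t\Bigl(\|q_i-q^*\|_1+\tfrac12\|\widehat r_i-r^*\|_2^2\Bigr).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:main-proof}. The inequality holds path by path. Since $(X_i,Y_i)$ is independent of $\Fcal_{i-1}$, each growth rate and each error term in \eqref{eq:main} is the conditional expectation of its round-$i$ counterpart. In the quadratic case, write $\widehat G_i^\beta$ for the integrand of $\GG$ evaluated at the $i$th data point. Taking expectations gives the theorem of \citet{xkm}:
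\begin{multline*}
\sum_{i=1}^t\E\bigl[\widehat G_i^\beta(q^*,r^*,\lambda^*)-\widehat G_i^\beta(q_i,\widehat r_i,\lambda_i)\bigr]\\
\le\E[\Reg_t]+K\sum_{i=1}^t\Bigl(\E|q_i(X_i)-q^*(X_i)|+\tfrac12\E\bigl[(\widehat r_i(X_i)-r^*(X_i))^2\bigr]\Bigr).
\end{multline*}
Their display has $\Reg_t$ in place of $\E[\Reg_t]$. As the regret is random, it is to be read there as its mean or as a deterministic upper bound, and both readings are covered. They leave the constant unspecified. One can also give it a value that stays bounded as $\varepsilon\to0$.

\begin{proposition}\label{prop:constant}
Theorem~\ref{thm:regret} holds with $K=(1-\theta\varepsilon)^{-2}$.
\end{proposition}

This refinement is proved in Section~\ref{sec:constant-proof} and is not needed for the theorem.

\begin{remark}\label{rem:bet}
The first line of the original proof bounds the regret against $\lambda^*$ by $\Reg_t$, which uses $\lambda^*\in\Lambda$. To see that the condition is needed, take the quadratic case with $B=1$, $\theta=1/2$, $\varepsilon=1/4$, and $R\sim\mathrm{Bern}(1/4)$ independent of $X$. By Jensen's inequality, $q^*=1$ and $r^*=1/4$ are optimal. Their growth rate is $\lambda(1-\lambda)/4$, so $\lambda^*=1/2$, while $\Lambda=[0,1/7]$. Playing $(q^*,r^*,1/7)$ in every round makes the right side of \eqref{eq:main} zero and the left side positive. In the quadratic case, our proof still applies to $\lambda^*\notin\Lambda$ if regret is measured against $\lambda^*$ and $K$ may depend on $\lambda^*$.
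\end{remark}

\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{sec:main-proof}

Put $\phi(z)\coloneqq\psi(\lambda^*(\theta-z))$. Averaging over the two values of $L$ gives $\GG(q,h,\lambda^*)=\E[F(q(X),h(X),R)]$, where
\[
F(p,a,u)\coloneqq p\,\phi\Bigl(a+\frac{u-a}{p}\Bigr)+(1-p)\,\phi(a),
\qquad(p,a,u)\in[\varepsilon,1]\times[0,1]^2 .
\]
By smoothness and compactness, some $K>0$ bounds $|\partial_pF|$ and $|\partial_a^2F|$, uniformly over $\lambda^*\in\Lambda$. The function $F$ is concave in $a$ because $\phi$ is concave, and
\begin{equation}\label{eq:slope}
\partial_aF(p,a,u)=(1-p)\Bigl(\phi'(a)-\phi'\Bigl(a+\frac{u-a}{p}\Bigr)\Bigr)
\quad\text{vanishes at }a=u.
\end{equation}

\paragraph{The Taylor inequality.}
Let $D\coloneqq\partial_aF(q^*(X),r^*(X),R)$ and $d(X)\coloneqq\E[D\mid X]$. Expand $F$ to second order as $a$ moves from $r^*(X)$ to $h(X)$, and then to first order as $p$ moves from $q^*(X)$ to $q(X)$. Taking expectations gives, for every policy $q$ and predictor $h$,
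\begin{multline}\label{eq:taylor}
\GG(q^*,r^*,\lambda^*)-\GG(q,h,\lambda^*)\\
\le K\|q-q^*\|_1+\frac K2\|h-r^*\|_2^2-\E\bigl[d(X)(h(X)-r^*(X))\bigr].
\end{multline}

\paragraph{First use: the linear term is zero.}
Since $-K\le\partial_a^2F\le0$, \eqref{eq:slope} and the mean value theorem show that $r^*(X)+D/K$ lies between $r^*(X)$ and $R$, and hence in $[0,1]$. Its conditional mean $h=r^*+d/K$ is therefore a predictor. Put this $h$ and $q=q^*$ into \eqref{eq:taylor}. The left side is nonnegative because $r^*$ is optimal, and the right side equals $-\|d\|_2^2/(2K)$. Thus $d(X)=0$ almost surely.

\paragraph{Second use: the regret bound.}
Apply \eqref{eq:taylor}, now without its last term, to $(q,h)=(q_i,\widehat r_i)$ and sum over $i\le t$. Adding the inequality
\[
\sum_{i=1}^t\bigl(\GG(q_i,\widehat r_i,\lambda^*)-\GG(q_i,\widehat r_i,\lambda_i)\bigr)\le\Reg_t,
\]
which holds because $\lambda^*\in\Lambda$, gives \eqref{eq:main}. \qed

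\begin{remark}\label{rem:mean}
The proof does not need to know $r^*$, but the equation $d=0$ describes it. In the quadratic case, \eqref{eq:slope} gives
\[
d(X)=2(\lambda^*)^2\bigl(1/q^*(X)-1\bigr)\bigl(\E[R\mid X]-r^*(X)\bigr).
\]
So $r^*$ is the conditional mean wherever $\lambda^*(1-q^*)\ne0$, as \citet{xkm} found. Conversely, if one \emph{defines} $r^*$ to be the conditional mean, then $d=0$ at once and the first use of \eqref{eq:taylor} can be skipped.

In the exact case with $\lambda^*>0$, the derivative $\phi'$ is strictly concave. By \eqref{eq:slope} and Jensen's inequality, the conditional mean would give $d(x)>0$ wherever $q^*(x)<1$ and $R$ is not constant given $X=x$. The optimal predictor is then a different function.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:constant}}\label{sec:constant-proof}

Set $K=(1-\theta\varepsilon)^{-2}$. Both choices of $\psi$ satisfy $|\psi''|\le4$ on $[-1/2,\infty)$. Hence $|\phi''|\le4(\lambda^*)^2\le K\varepsilon^2$ on $(-\infty,1/\varepsilon]$. Write $z=a+(u-a)/p$, so that $a,z\le1/\varepsilon$ and $|z-a|\le1/\varepsilon$. Then
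\begin{align*}
|\partial_pF|&=\bigl|\phi(a)-\phi(z)-\phi'(z)(a-z)\bigr|\le\tfrac12K\varepsilon^2(z-a)^2\le K,\\
|\partial_a^2F|&=(1-p)\bigl|\phi''(a)+(1/p-1)\phi''(z)\bigr|\le K\varepsilon^2/p\le K.
\end{align*}
These are the only properties of $K$ used in Section~\ref{sec:main-proof}. \qed

\section{Additional related work}\label{sec:related}

Bounds that separate allocation error from regression error are familiar in adaptive estimation of treatment effects. Besides \citet{kato}, see \citet{neopane} and \citet{chen}, who decompose the Neyman regret of augmented estimators in this way. In those papers the variance is itself the objective, and the decompositions rest on exact variance formulas.

Several recent papers study betting with predicted labels. \citet{csillag} construct prediction-powered e-values and bound their growth rate in terms of how well the model matches the labels. \citet{hsu} choose queries from a fixed pool by a growth criterion, and relate the width of their confidence sequences to prediction error. \citet{zhou} also sample from a pool. They characterize the log-optimal design for a given predictor by differentiating the exact growth rate in the labeling probability, a calculation close to that of $\partial_pF$ above. We are not aware of an earlier statement of the exact case of Theorem~\ref{thm:regret}, where the benchmark is optimized over the predictor as well. For an approach to anytime-valid risk control through concentration bounds, see \citet{hultberg}.

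\section{Conclusion, limitations, and future work}

The regret bound of \citet{xkm} rests on three properties of the payoff averaged over the labeling decision: it is smooth, it is concave in the prediction, and it is stationary at a perfect prediction. The logarithm and its quadratic lower bound both have these properties, so one proof serves for both.

The argument does not produce the closed forms for $q^*$ and $\lambda^*$ that a variance calculation gives in the quadratic case. Like the original theorem, it assumes i.i.d.\ data and a floor on the labeling probabilities, and it takes the optimal design as given. It also needs $r^*$ to be optimal among all predictors, since a restricted class may not contain the gradient step. Finally, Remark~\ref{rem:mean} shows that least squares regression does not in general target the log-optimal predictor. Learning that predictor online is a natural next problem.

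\end{document}
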